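\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Distributionally Robust Optimization with Vector Autoregressive Data and Nonconcave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Wasserstein robust optimization for vector autoregressive data when both the transition matrix and the noise distribution are uncertain. Dou and Anitescu reduced this problem to a finite convex-concave saddle point problem for losses that are concave in the data. We give a saddle point problem of polynomial size for maxima of $K$ concave functions. It is exact for $K=1$. For every $K$, it has error $O(n^{-1}\log n)$ on $n$ observations of a stable process with a regular noise density, apart from a support correction. For arbitrary data, affine pieces, and unrestricted support, it attains normalized error $\delta$ relative to a matrix confidence set enlarged by a factor $O(K^{1/4}\delta^{-1/2}+\delta^{-1})$. Unless P${}={}$NP, this factor is optimal up to the square root of a logarithm, and exact evaluation is intractable already for $K=2$.
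\end{abstract}
\end{frontmatter}

\section{Introduction}
Many decisions under uncertainty are modeled by the program $\min_{x\in\mathcal D}\E_{\mathbf y\sim F}[h(x,\mathbf y)]$, with $\mathcal D$ convex and $h$ convex in $x$. When $F$ is seen only through data, \textit{distributionally robust stochastic optimization} (DRSO) replaces it by
\[
\min_{x\in\mathcal D}\ \sup_{F\in\mathcal U}\ \E_{\mathbf y\sim F}[h(x,\mathbf y)].
\]
If $\mathcal U$ is a Wasserstein ball around an empirical distribution, this is a finite convex program whenever $h$ is a maximum of finitely many convex-concave functions \cite{EK,GK}. That class includes newsvendor costs and the losses that represent conditional value at risk.

We consider data from a \textit{vector autoregression} (VAR),
\begin{equation}\label{var}
y_{i+1}=A^*y_i+\xi_i,\qquad i=1,\dots,n-1,
\end{equation}
with i.i.d.\ noise and unknown $A^*\in\R^{d\times d}$. Dou and Anitescu \cite{DA} let the matrix range over a confidence set and put a Wasserstein ball around the residuals of each candidate matrix. Their main theorem is an exact saddle point reformulation for $h$ concave in $y$, a hypothesis that excludes both examples above.

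Later work accommodates more losses by changing the model. Kannan, Bayraksan, and Luedtke \cite{KBL} drop the confidence set and add the estimation error to the Wasserstein radius. The same device is used in predictive control \cite{MSL,UH}. It can overestimate the value in \cite{DA} by order $n^{-1/2}$, which is the order of the matrix uncertainty itself (see \S\ref{s:conc}). Sim et al.\ \cite{Sim} treat residual and coefficient errors within a robust satisficing model. We know of no extension of the theorem in \cite{DA} to nonconcave losses that avoids this first-order error.

Our contribution is such an extension, together with its computational limit. We construct one saddle point problem for all maxima of $K$ concave pieces. It always bounds the DRSO value from above and reduces to the problem in \cite{DA} when $K=1$ (Theorem~\ref{t:saddle}). On VAR data its error is of second order in the size of the confidence set, uniformly in $x$ and without any smoothness or margin condition on $h$ (Theorem~\ref{t:stat}). On arbitrary data with affine pieces, its conservatism grows as $K^{1/4}$ and does not depend on $n$ or $d$ (Theorem~\ref{t:worst}). That bound is nearly optimal among all polynomial-time methods (Theorem~\ref{t:hard}).

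Several of our tools are established ones. Linear and semidefinite approximations for sums of maxima appear in \cite{GdH,AD}, and our lifting is of the perspective type developed in \cite{ZMH}. Measuring conservatism by enlarging the uncertainty set follows \cite{BNR}. A density assumption is used to control the kinks of a loss in \cite{GCK}. Our rounding builds on Krivine's proof of Grothendieck's inequality \cite{Kr,AN}, and our reduction follows the use of linear Fourier coefficients and the central limit theorem in \cite{KN,BRS}. The exponent $1/4$ comes from two further constructions: a separate rounding for pieces of small probability, and a test built from incoherent bases.

\section{Model and Robust Formulation}
Let $N=n-1$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $A_j$ for the $j$th column of $A$. With $Y_+=[y_2,\dots,y_n]$ and $Y_-=[y_1,\dots,y_{n-1}]$, the least squares estimate is $\hat A=Y_+Y_-^\dagger$. Given radii $\varepsilon_{2,j}\ge0$, put
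\[
\Omega_\alpha=\{A:\ \|A_j-\hat A_j\|\le\alpha\varepsilon_{2,j},\ j\in[d]\},\qquad \Omega=\Omega_1 .
\]
The noise lies in a known closed convex set $\Xi$. The following assumption is in force throughout.

\begin{asm}\label{a:loss}
We have $h=\max_{k\in[K]}h_k$, where each $h_k:\mathcal D\times\R^d\to\R$ is convex in $x$ and concave in $y$. If $\Xi$ is unbounded, each $h_k(x,\cdot)$ is Lipschitz.
\end{asm}

\subsection*{Wasserstein Distance}
Let $d_w^2(F,F')$ be the minimum of $\E\|\xi-\xi'\|^2$ over couplings of $F$ and $F'$. Let $F_n(A)$ be the empirical distribution of the residuals $y_{i+1}-Ay_i$, $i\in[N]$. For $\varepsilon_1>0$, define
\begin{equation}\label{dro}
V(x;\varepsilon_1,\alpha)=\sup\big\{\E_{\xi\sim F}\,h(x,Ay_n+\xi):\ A\in\Omega_\alpha,\ F(\Xi)=1,\ d_w^2(F,F_n(A))\le\varepsilon_1\big\}.
\end{equation}
The problem of \cite{DA} is to minimize $V(x)=V(x;\varepsilon_1,1)$ over $\mathcal D$.

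\section{Saddle Point Representation}
We give each observation $i$ and piece $k$ a weight $p_{ik}$, a noise value $\zeta_{ik}$, and its own matrix $A_{ik}$. The matrices are tied together by a common mean $A$ and a common second moment bound $X\in\R^{d^2\times d^2}$:
\begin{equation}\label{saddle}
\begin{aligned}
U(x)=\sup\ \ &\frac1N\sum_{i,k}p_{ik}\,h_k(x,A_{ik}y_n+\zeta_{ik})\\
\text{s.t.}\ \ &\frac1N\sum_{i,k}p_{ik}\|\zeta_{ik}-(y_{i+1}-A_{ik}y_i)\|^2\le\varepsilon_1,\\
&p_{ik}>0,\quad A_{ik}\in\Omega,\quad \zeta_{ik}\in\Xi, &&i\in[N],\ k\in[K],\\
&\textstyle\sum_kp_{ik}=1,\quad \sum_kp_{ik}A_{ik}=A, &&i\in[N],\\
&\textstyle\sum_kp_{ik}\vect(A_{ik}-\hat A)\vect(A_{ik}-\hat A)^T\preceq X, &&i\in[N],\\
&\tr X_{jj}\le\varepsilon_{2,j}^2, &&j\in[d].
\end{aligned}
\end{equation}
Here $X_{jj}$ is the diagonal block that corresponds to column $j$.

\begin{thm}\label{t:saddle}
In the variables $(p_{ik},\,p_{ik}A_{ik},\,p_{ik}\zeta_{ik},\,A,\,X)$, the problem $\inf_{x\in\mathcal D}U(x)$ is a convex-concave saddle point problem with $O(NKd^2+d^4)$ inner variables. We have $V(x)\le U(x)$ for all $x$, with equality if $K=1$.
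\end{thm}
\begin{proof}
In these variables each term of the objective is the perspective of a concave function, and it is convex in $x$. Each constraint is linear, or a membership in the cone over a convex set, or an upper bound on perspectives of convex (or matrix convex) quadratics. The feasible set is therefore convex.

Let $(A,F)$ be feasible in \eqref{dro}. An optimal coupling writes $F=\frac1N\sum_iF_i$, where $F_i$ is the law to which residual $i$ is sent. Fix $t\in(0,1)$ and draw $\xi\sim F_i$. Attach a label $k$ that is a maximizing piece at $Ay_n+\xi$ with probability $1-t$ and is uniform on $[K]$ otherwise. Let $p_{ik}$ be the probability of label $k$, and let $\zeta_{ik}=\E[\xi\mid k]$. Set $A_{ik}=A$ and $X=\vect(A-\hat A)\vect(A-\hat A)^T$. By Jensen's inequality, this point is feasible in \eqref{saddle} and has value at least $(1-t)\E_Fh+\frac tK\sum_k\E_Fh_k$. Letting $t\to0$ gives $V\le U$.

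If $K=1$, then $A_{i1}=A$ for all $i$. The matrix $A$ and the empirical distribution of the $\zeta_{i1}$ are feasible in \eqref{dro}, so $U\le V$.
\end{proof}

For $K=1$ the variable $X$ is redundant, and we recover \cite[Theorem 3.2]{DA}. If the pieces are affine in $y$ and $\Xi=\R^d$, then closing the feasible set and taking Schur complements turns \eqref{saddle} into a semidefinite program of polynomial size.

\section{Concentration Inequalities and the Gap on VAR Data}\label{s:conc}
We now bound $U-V$ for data generated by \eqref{var}.

\begin{asm}\label{a:noise}
The noise satisfies $\|\xi_i\|\le R$ and has a density $f$, vanishing outside $\Xi$, with
\[
\int|f(\xi+te_j)-f(\xi)|\,\mathrm d\xi\le\beta|t|\qquad(t\in\R,\ j\in[d]).
\]
The set $\mathcal D\subset\R^{d_x}$ is bounded. Each $h_k(x,\cdot)$ is $L$-Lipschitz, and $|h_k(x,y)-h_k(x',y)|\le L(1+\|y\|)\|x-x'\|$.
\end{asm}

Uniform and truncated Gaussian noise on a ball both qualify. Fix a number $\rho>0$. Let $\Xi^+$ be the closed $2\rho$-neighborhood of $\Xi$, and let $V^+$ be $V$ with $\Xi^+$ in place of $\Xi$. For a convex function $c:\R^d\to\R$, put
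\[
\Gamma_c(\xi)=\sum_{j=1}^d\big[c(\xi+2\rho e_j)+c(\xi-2\rho e_j)-2c(\xi)\big].
\]

\begin{lem}\label{l:second}
\emph{(Concentration of second differences)}
\begin{enumerate}
\item[(i)] If $\|v_k-\xi\|_1\le2\rho$ for all $k$ and $p$ is a probability vector, then $\sum_kp_kc(v_k)-c(\sum_kp_kv_k)\le\Gamma_c(\xi)$.
\item[(ii)] Under Assumption~\ref{a:noise}, if $c$ is fixed and $M$-Lipschitz on $\Xi^+$, then with probability at least $1-e^{-t}$,
\[
\frac1N\sum_i\Gamma_c(\xi_i)\le4dM\rho\,(2\beta\rho+t/N).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Subtracting an affine function changes neither side, so assume $c\ge0$ and $c(\xi)=0$. The maximum of $c$ on the $\ell_1$ ball is attained at a vertex $\xi\pm2\rho e_j$. It is thus at most $\Gamma_c(\xi)$.

(ii) With $b=4dM\rho$ we have $0\le\Gamma_c\le b$ on $\Xi$. By a change of variables, the $j$th term of $\Gamma_c$ has mean
\[
\int\big[c(\xi+2\rho e_j)-c(\xi)\big]\big[f(\xi)-f(\xi+2\rho e_j)\big]\mathrm d\xi\le2\rho M\cdot2\rho\beta .
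\]
Here we used that both points lie in $\Xi^+$ wherever the second factor is nonzero. Hence $\E\Gamma_c\le b\beta\rho$. Since $e^s\le1+2s$ on $[0,1]$, we get $\E e^{\Gamma_c/b}\le e^{2\beta\rho}$. Independence and Markov's inequality finish the proof.
\end{proof}

\begin{thm}\label{t:stat}
Let Assumption~\ref{a:noise} hold. Fix $\varepsilon_1,\rho>0$, $\gamma\in(0,1)$, and $B\ge\max\{2,N,R,\varepsilon_1,\rho,1/\rho,\sup_{\mathcal D}\|x\|\}$. With probability at least $1-\gamma$, the following implication holds. If
\begin{equation}\label{event}
A^*\in\Omega,\quad \|Ay_n\|\le B,\quad \|(A-A')y_i\|_1\le\rho\qquad(A,A'\in\Omega,\ i\in[n]),
\end{equation}
then for all $x\in\mathcal D$, with an absolute constant $C$,
\begin{equation}\label{gap}
V(x)\le U(x)\le V^+(x)+C(K-1)dL\rho\left(\beta\rho+\frac{(d+d_x)\ln B+\ln(1/\gamma)}{N}\right).
\end{equation}
If $\Xi=\R^d$, then $V^+=V$. If $\Xi$ contains the $w$-neighborhood of the support of $f$ for some $w\ge2\rho$, then \eqref{event} implies $V^+\le V+8L\rho\varepsilon_1/w^2$.
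\end{thm}
\begin{proof}
For \eqref{gap} we may assume $K\ge2$, by Theorem~\ref{t:saddle}. Given $x\in\mathcal D$, $\mu\in\R^d$, and $u>0$, define
\[
g_k(v)=\max_{\xi\in\Xi^+}\big\{h_k(x,\mu+\xi)-u\|\xi-v\|^2\big\},\qquad g=\max_kg_k .
\]
Each $g_k$ is the negative of a Moreau envelope. It is concave, with gradient $2u(\xi(v)-v)$, where $\xi(v)$ is the maximizer. For $v\in\Xi^+$, comparison with $\xi=v$ gives $\|\xi(v)-v\|\le L/u$. Thus $g_k$ is $2L$-Lipschitz on $\Xi^+$. Write
\begin{equation}\label{dc}
g=\sum_kg_k+c,\qquad c=\max_k\Big(-\sum_{l\ne k}g_l\Big).
\end{equation}
The function $c$ is convex and $2(K-1)L$-Lipschitz on $\Xi^+$.

\emph{Reduction to second differences.} Assume \eqref{event}, and fix $x$ and a feasible point of \eqref{saddle}. Its mean matrix $A$ lies in $\Omega$. Take $\mu=Ay_n$ and $\hat\xi_i=y_{i+1}-Ay_i$. Since $\|\hat\xi_i-\xi_i\|\le\rho$, we have $\hat\xi_i\in\Xi^+$. Wasserstein duality \cite[Theorem 1]{GK} says that the supremum over $F$ in \eqref{dro}, for this $A$ and support $\Xi^+$, equals
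\[
\min_{u\ge0}\varphi(u),\qquad\varphi(u)=u\varepsilon_1+\frac1N\sum_ig(\hat\xi_i),
\]
where $g$ is read as a supremum at $u=0$. Let $\bar h=\frac1N\sum_ih(x,\mu+\hat\xi_i)$. The minimum is at most $\bar h+L\sqrt{\varepsilon_1}$, while $\varphi(u)\ge\bar h+u\varepsilon_1$. A minimizer is therefore at most $L/\sqrt{\varepsilon_1}$. Round it up to a positive multiple $u$ of $u_0=L\rho/(N\varepsilon_1)$. As $g$ is nonincreasing in $u$,
\[
\varphi(u)\le V^+(x)+L\rho/N .
\]
At most $1+N\sqrt{\varepsilon_1}/\rho\le B^3$ values of $u$ can arise in this way.

Put $v_{ik}=y_{i+1}-A_{ik}y_i+(A_{ik}-A)y_n$. Then $\sum_kp_{ik}v_{ik}=\hat\xi_i$ and $\|v_{ik}-\xi_i\|_1\le2\rho$. Use the point $\zeta_{ik}+(A_{ik}-A)y_n\in\Xi^+$ in the definition of $g_k(v_{ik})$. This bounds the objective of \eqref{saddle} by
\begin{equation}\label{red}
u\varepsilon_1+\frac1N\sum_{i,k}p_{ik}g(v_{ik})\le\varphi(u)+\frac1N\sum_i\Gamma_c(\xi_i).
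\end{equation}
The inequality follows from \eqref{dc}, concavity of the $g_k$, and Lemma~\ref{l:second}(i).

\emph{Uniformity.} The function $c$ depends on the data only through $(x,\mu,u)$. Take fixed $B^{-5}$-nets of $\mathcal D$ and of $\{\|\mu\|\le B\}$. Together with the grid for $u$, they give at most $B^3(3B^6)^{d+d_x}$ triples.

At the points $v\in\{\xi_i,\ \xi_i\pm2\rho e_j\}$ we have $\|\mu+\xi(v)\|\le4B+L/u_0\le4B+B^3$. So $g_k(v)$ is $3LB^3$-Lipschitz in $x$ and $L$-Lipschitz in $\mu$. Moving $(x,\mu)$ to the nets changes $g_k(v)$ by at most $4L/B^2\le4L\rho/N$. It changes $\Gamma_c(\xi_i)$ by at most $16d(K-1)L\rho/N$. Apply Lemma~\ref{l:second}(ii) to every triple, take a union bound, and substitute in \eqref{red}. This proves \eqref{gap}.

\emph{Support.} Under the last hypothesis, $\Xi$ contains the ball of radius $w/2$ about every residual of every $A\in\Omega$. Project a distribution that is feasible for $V^+$ onto $\Xi$. Its transport cost does not increase. By Markov's inequality the mass that moves is at most $4\varepsilon_1/w^2$, and it moves by at most $2\rho$.
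\end{proof}

\textbf{Specification of $\rho$.} For a stable process with centered noise satisfying Assumption~\ref{a:noise}, the trajectory is bounded and least squares is $\sqrt n$-consistent. At any fixed confidence level, \eqref{event} then holds with $\varepsilon_{2,j}$ and $\rho$ of order $n^{-1/2}$ and $B$ of order $n$. If $\Xi=\R^d$, we obtain
\[
0\le U(x)-V(x)=O(n^{-1}\log n)\quad\text{uniformly in }x .
\]
A minimizer of $U$ solves the DRSO problem to the same accuracy. The rate persists for bounded $\Xi$ with fixed $w>0$ when $\varepsilon_1=O(n^{-1/2})$. One example is portfolio selection with a conditional value at risk term, where $K=2$ and the auxiliary threshold ranges over a bounded interval.

For comparison, let $d=1$, $\Xi=\R$, $h(y)=y$, and $z_i=y_n-y_i$. Absorbing $\Omega$ into the Wasserstein radius by the triangle inequality overestimates $V$ by
\[
\varepsilon_{2,1}\Big[\big(\tfrac1N\textstyle\sum_iz_i^2\big)^{1/2}-\big|\tfrac1N\sum_iz_i\big|\Big].
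\]
This is of order $n^{-1/2}$, because the sample variance has a positive limit.

\section{The Gap on Arbitrary Data}\label{s:worst}
We next drop all assumptions on the data and seek a bound that is free of $n$ and $d$. From here on $\Xi=\R^d$. We fix $x$ and suppose that $h_k(x,y)=a_k^Ty+b_k$ with $\|a_k\|\le L$. Define
\[
z_i=y_n-y_i,\qquad r=\max_{A\in\Omega}\frac1N\sum_i\|(A-\hat A)z_i\|,\qquad \kappa=\frac{K^{1/4}}{\sqrt\delta}+\frac1\delta\quad(0<\delta\le1).
\]
Under the matrix $A$, observation $i$ yields the scenario $y_{i+1}+Az_i$. Ignoring the matrix uncertainty altogether thus costs at most $Lr$, and we measure errors as a fraction $\delta$ of this amount.

\begin{lem}\label{l:kr}
\emph{(Krivine's identity)}
Given finitely many vectors $g_a,v_b$ with $\|v_b\|\le1$, there are centered random variables $Z_a,\theta_b$ with $|Z_a|\le\|g_a\|$, $|\theta_b|\le1$, and $\E Z_a\theta_b=\frac12\langle g_a,v_b\rangle$.
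\end{lem}
\begin{proof}
For unit vectors, Krivine \cite{Kr} (see also \cite{AN}) gives random signs with $\E s_as'_b=c_0\langle g_a,v_b\rangle$, where $c_0=\frac2\pi\ln(1+\sqrt2)>\frac12$. Center them by multiplying by a common independent sign, and rescale.
\end{proof}

\begin{lem}\label{l:round}
\emph{(Rounding to a common matrix)}
For every feasible point of \eqref{saddle}, there are a centered random matrix $D$ and centered random variables $\pi_{ik}$ such that $\|D_j\|\le40\kappa\varepsilon_{2,j}$, $\sum_k\pi_{ik}=0$, $\pi_{ik}\ge-4p_{ik}$, and
\begin{equation}\label{round}
\E\,\frac1N\sum_{i,k}\pi_{ik}a_k^TDz_i\ \ge\ \frac1N\sum_{i,k}p_{ik}a_k^T(A_{ik}-A)z_i-\delta Lr .
\end{equation}
\end{lem}
\begin{proof}
Write $X=GG^T$, and let $G_j$ be the block of rows for column $j$. Then $\|G_j\|_F\le\varepsilon_{2,j}$. Put $\tau_i=\|\sum_jz_{ij}G_j\|_F$ and $E_{ik}=A_{ik}-A$. A covariance is dominated by a second moment, so
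\begin{equation}\label{cov}
\sum_kp_{ik}\vect E_{ik}(\vect E_{ik})^T\preceq GG^T,\qquad \sum_kp_{ik}\|E_{ik}z_i\|^2\le\tau_i^2 .
\end{equation}

Let $q=\min\{\delta^2/64,\ \delta/\sqrt K\}$. For each $i$, partition $[K]$ into groups: the set $S=\{k:p_{ik}<q\}$, if it is nonempty, and the remaining singletons. We suppress $i$ in the notation for groups. For a group $I$, let $P_I$ be its mass, and let $a_I$ and $E_I$ be the $p_i$-weighted averages of $a_k$ and $E_{ik}$ over $I$. Set
\[
\bar a=\sum_kp_{ik}a_k,\qquad \sigma_i^2=\sum_{k\in S}p_{ik}\|a_k-a_S\|^2 .
\]
Using $\sum_IP_IE_I=0$, then \eqref{cov} and the Cauchy--Schwarz inequality, we obtain
\begin{align}
\sum_kp_{ik}a_k^TE_{ik}z_i&=\sum_IP_I(a_I-\bar a)^TE_Iz_i+\sum_{k\in S}p_{ik}(a_k-a_S)^TE_{ik}z_i\nonumber\\
&\le T_i+2L\sqrt q\,\tau_i+\sigma_i\tau_i
\ \le\ T_i+\frac{\tau_i\sigma_i^2}{\delta L}+\frac{\delta L\tau_i}{2},\label{split}
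\end{align}
where $T_i=\sum_{I:P_I\ge q}P_I(a_I-\bar a)^TE_Iz_i$. We recover the first two terms of \eqref{split} by separate constructions.

\emph{Groups of large mass.} If $P_I\ge q$, then \eqref{cov} and Jensen's inequality give $q\vect E_I(\vect E_I)^T\preceq GG^T$. Hence $\sqrt q\vect E_I=Gv_{iI}$ for some $\|v_{iI}\|\le1$. Apply Lemma~\ref{l:kr} once, to the rows of $G$ and all the $v_{iI}$. Multiplying the resulting matrix by $2/\sqrt q$ gives centered $D'$ and $\theta_{iI}$ with
\[
\|D'_j\|\le2\varepsilon_{2,j}/\sqrt q,\qquad \E\,\theta_{iI}D'=E_I .
\]
Set $\theta_{iI}=0$ if $P_I<q$. For $k\in I$, define $\pi'_{ik}=p_{ik}(\theta_{iI}-\sum_{I'}P_{I'}\theta_{iI'})$. These variables are centered, sum to zero over $k$, and are at least $-2p_{ik}$. Moreover, $\E\sum_k\pi'_{ik}a_k^TD'z_i=T_i$.

\emph{Pieces of small mass.} Apply Lemma~\ref{l:kr} to the blocks $G_j$, viewed as vectors, and to the unit vectors $\tau_i^{-1}\sum_jz_{ij}G_j$ (taken to be zero if $\tau_i=0$). We get centered $\nu\in\R^d$ and $\phi_i\in[-1,1]$ with $|\nu_j|\le\varepsilon_{2,j}$ and $\E\,\phi_i\nu^Tz_i=\tau_i/2$. Because $\hat A+e_1\nu^T\in\Omega$, this also shows that
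\begin{equation}\label{tau}
\frac1N\sum_i\tau_i\le2r .
\end{equation}

Independently, choose a uniform subset $J\subset[K]$ of size $s=\lceil Kq\rceil$. Given $J$, apply Lemma~\ref{l:kr} to the rows of the matrix $[a_k]_{k\in J}$ and the coordinate vectors of $\R^J$. We get conditionally centered $u\in\R^d$ and $\chi_k\in[-1,1]$ with $\|u\|\le L\sqrt s$ and $\E[\chi_ku\mid J]=a_k/2$ for $k\in J$. Set $\chi_k=0$ for $k\notin J$, and put
\[
D''=\frac{24}{\delta L}\,u\nu^T .
\]
Then $\|D''_j\|\le24\sqrt s\,\varepsilon_{2,j}/\delta$ and $\E[D''\mid J]=0$.

Let $q'=s/K\ge q$. For $k\in S$, consider the weights
\[
\frac{\mathbf 1\{k\in J\}\,p_{ik}}{q'+\sum_{l\in J\cap S}p_{il}} .
\]
They sum to at most one. Given $k\in J$, the denominator has mean at most $q'+p_{ik}+q'\le3q'$. By Jensen's inequality the $k$th weight has mean at least $p_{ik}/3$. Scale the weights down by deterministic factors to obtain $\omega_{ik}$ with $\E\omega_{ik}=p_{ik}/3$.

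Let $p^S$ be the vector $p_i$ conditioned on $S$, and define
\[
\tilde\pi_i=\sum_{k\in S}\omega_{ik}\Big[\frac{1+\chi_k\phi_i}{2}\,e_k+\frac{1-\chi_k\phi_i}{2}\,p^S-p_i\Big],\qquad \pi''_i=\tilde\pi_i-\E\tilde\pi_i .
\]
The entries of $\pi''_i$ sum to zero. Entrywise, $\tilde\pi_i\ge-p_i$ and $\E\tilde\pi_i=\frac13P_S(p^S-p_i)\le p_i/3$. Thus $\pi''_i\ge-2p_i$. Terms that depend only on $J$ are uncorrelated with $D''$, and $\E[\chi_k\phi_iD''z_i\mid J]=6\tau_ia_k/(\delta L)$ for $k\in J$. Therefore
\[
\E\sum_k\pi''_{ik}a_k^TD''z_i=\sum_{k\in S}\frac{p_{ik}}3\cdot\frac{(a_k-a_S)^T}{2}\cdot\frac{6\tau_ia_k}{\delta L}=\frac{\tau_i\sigma_i^2}{\delta L}.
\]

\emph{Combination.} Run the two constructions independently, and let $D=D'+D''$ and $\pi=\pi'+\pi''$. The cross terms have mean zero, so \eqref{split} and \eqref{tau} give \eqref{round}. Finally, $s\le\delta\sqrt K+1$, and hence $2/\sqrt q+24\sqrt s/\delta\le40\kappa$.
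\end{proof}

\begin{thm}\label{t:worst}
For affine pieces, $\Xi=\R^d$, arbitrary data, and all $\delta,\eta\in(0,1]$,
\[
V(x)\le U(x)\le V\big(x;(1+\eta)\varepsilon_1,\alpha\big)+\delta Lr,\qquad \alpha=\frac{321}{\eta}\Big(\frac{K^{1/4}}{\sqrt\delta}+\frac1\delta\Big).
\]
\end{thm}
\begin{proof}
Take a feasible point of \eqref{saddle}, and let $w_{ik}=\zeta_{ik}-(y_{i+1}-A_{ik}y_i)$. Its objective value is $W+\frac1N\sum_{i,k}p_{ik}a_k^T(A_{ik}-A)z_i$, where
\[
W=\frac1N\sum_{i,k}p_{ik}h_k(x,y_{i+1}+Az_i+w_{ik}).
\]
With $D$ and $\pi$ from Lemma~\ref{l:round} and $\lambda=\eta/(4+4\eta)$, set
\[
A'=A+D/\lambda,\qquad p'_{ik}=p_{ik}+\lambda\pi_{ik},\qquad w'_{ik}=p_{ik}w_{ik}/p'_{ik}.
\]
Then $A'\in\Omega_\alpha$, each $p'_i$ is a probability vector, and $p'_{ik}\ge p_{ik}/(1+\eta)$.

Let $F'$ place mass $p'_{ik}/N$ at $y_{i+1}-A'y_i+w'_{ik}$. Its squared distance from $F_n(A')$ is at most $\frac1N\sum_{i,k}p_{ik}^2\|w_{ik}\|^2/p'_{ik}\le(1+\eta)\varepsilon_1$. Since $h\ge h_k$, every realization satisfies
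\[
V(x;(1+\eta)\varepsilon_1,\alpha)\ge\frac1N\sum_{i,k}\big[p'_{ik}h_k(x,y_{i+1}+A'z_i)+p_{ik}a_k^Tw_{ik}\big].
\]
As $D$ and $\pi$ are centered, the right side has mean $W+\E\frac1N\sum_{i,k}\pi_{ik}a_k^TDz_i$. Now apply \eqref{round}.
\end{proof}

Problem \eqref{saddle} does not involve $\delta$ or $\eta$, so one solution satisfies all of these bounds at once.

\section{Computational Lower Bound}
We show that Theorem~\ref{t:worst} has the right powers of both $K$ and $\delta$. Fix $K\ge2$ and $0<\delta\le10^{-3}$. For a sufficiently small absolute constant $c>0$, put
\begin{equation}\label{par}
\Lambda=\ln(K/\delta),\qquad \alpha=\frac{c\,\kappa}{\sqrt\Lambda},\qquad H=\Big\lfloor\frac1{1000\,\delta}\Big\rfloor .
\end{equation}
Note that $1/(2000H)\le\delta\le1/(1000H)$.

\begin{lem}\label{l:bases}
\emph{(Incoherent bases)}
There are a power $m$ of $4$ and rational orthonormal bases $\mathcal B_1,\dots,\mathcal B_t$ of $\R^m$, with $mt+1\le K$, such that the functions
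\[
\ell_\tau(w)=\max\Big\{0,\ \max_{b\in\mathcal B_\tau}b^Tw-H\Big\}
\]
satisfy $\frac1t\sum_\tau\E\ell_\tau(Z)\le2/(1000H)$ for every centered Gaussian $Z$ with $\E\|Z\|^2\le\alpha^2$.
\end{lem}
\begin{proof}
Let $M=5\alpha\sqrt\Lambda=5c\kappa$. Diagonalizing the covariance and using convexity gives $\E\exp(\|Z\|^2/4\alpha^2)\le\sqrt2$. By the Markov and Cauchy--Schwarz inequalities and $\alpha\le K/\delta$,
\[
\E\big[\|Z\|\,\mathbf 1\{\|Z\|>M\}\big]\le2\alpha(\delta/K)^3\le\delta .
\]
Since $\ell_\tau(w)\le\|w\|$, it remains to bound the contribution of $\|Z\|\le M$ by $1/(1000H)$. If $M\le H$, take $m=t=1$, and this contribution is zero.

Suppose $M>H$. For $c\le1/20000$ this forces $\kappa>2/\delta$, and so $\kappa\le2K^{1/4}\delta^{-1/2}$. For $s\le m$, an $m\times s$ matrix of independent uniform signs has squared operator norm at most $C_0m$ with probability at least $1-2e^{-m}$, where $C_0\ge1$ is absolute \cite[Theorem 4.4.5]{Ver}. Set
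\[
s=\lfloor C_0M^2/H^2\rfloor+1,\qquad t=\lceil250\,C_0\alpha^2\rceil ,
\]
and let $m$ be the least power of $4$ with $m\ge2s\Lambda$. Then $m=O(c^2\sqrt K\delta\Lambda)$ and $t\le1+O(c^2\sqrt K/(\delta\Lambda))$. Because $\delta\Lambda\le\sqrt K$, we get $mt=O(c^2K)\le K/2$ for small $c$.

Obtain each basis from the rows of a normalized Hadamard matrix by flipping the signs of its columns independently. Vectors from distinct bases are then independent and uniform on $\{\pm m^{-1/2}\}^m$. Since $2K^se^{-m}<1$, a union bound gives bases for which any set of at most $s$ vectors $b$ from distinct bases satisfies
\[
\sum_b(b^Tw)^2\le C_0\|w\|^2\qquad\text{for all }w .
\]
If $\|w\|\le M$, fewer than $s$ of the values $\ell_\tau(w)$ are positive, because $sH^2>C_0M^2$. Apply $a-H\le a^2/(4H)$ to each positive value. This gives $\frac1t\sum_\tau\ell_\tau(w)\le C_0\|w\|^2/(4Ht)$. The choice of $t$ completes the proof.
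\end{proof}

A \emph{unique game} is a bipartite multigraph with a permutation $\pi_e$ of $[Q]$ on each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $\lambda(u)=\pi_e(\lambda(v))$. The value of the game is the largest fraction of edges that one labeling satisfies. We use the following consequence of the 2-to-2 games theorem \cite{KMS} (see also \cite{BK}): for every $\epsilon>0$ there is a $Q$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\epsilon$.

\begin{thm}\label{t:hard}
Fix $K\ge2$ and $0<\delta\le10^{-3}$, and let $\alpha$ be as in \eqref{par}. For rational instances with at most $K$ affine pieces and $\Xi=\R^d$, it is NP-hard to compute a number $\tilde U$ such that
\[
V(x)\le\tilde U\le V(x;2\varepsilon_1,\alpha)+\delta Lr .
\]
This holds even if $\mathcal D$ is a single point. In particular, computing $V(x)$ is NP-hard for $K=2$.
\end{thm}
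\begin{proof}
\emph{Construction.} Take the bases of Lemma~\ref{l:bases} and a unique game. Draw a right vertex $v$ with probability proportional to its degree, and independently draw a uniform $\tau\in[t]$. Given $\tau$, draw independent vectors $W_1,\dots,W_Q\in\R^m$. Each equals $\pm6H\sqrt m\,b$ with probability $1/(36H^2)$, with a uniform sign and uniform $b\in\mathcal B_\tau$, and equals zero otherwise. For every $\tau$, these vectors have mean zero and identity covariance.

The state has three blocks, $y=(y^{(1)},y^{(2)},y^{(3)})$. The first lies in $\R^m$ and the second in $\R^t$. The third has one coordinate for each pair $(u,\sigma)$, where $u$ is a left vertex and $\sigma=(\sigma_1,\dots,\sigma_Q)\in(\{\pm1\}^m)^Q$. The column radii $\varepsilon_{2,j}$ are $1$ on the third block and $0$ on the others. Let $z$ be the vector supported on the third block with
\[
z_{(u,\sigma)}=\frac{2^{-mQ}}{\deg v}\sum_{e=(u,v)}\ \sum_{l=1}^Q\sigma_{\pi_e(l)}^TW_l .
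\]
Choose rational constants $0<\epsilon_0\le\min\{1,\delta/\alpha\}$ and $M_0\ge6\alpha QH\sqrt m$. Let $c_\tau$ be supported on the second block, with entry $0$ at $\tau$ and $-M_0/\epsilon_0$ elsewhere. The loss is
\[
h(y)=\max\Big\{0,\ \max_{\tau\in[t],\ b\in\mathcal B_\tau}\ b^Ty^{(1)}-H+\epsilon_0\,y^{(2)}_\tau\Big\}.
\]
It has $mt+1\le K$ pieces, and we take $L=2$.

List the outcomes of $(v,\tau,W)$ with multiplicities that make them equally likely. The list has $t(72H^2m)^Q$ entries per edge, so its length is polynomial. Start the trajectory at $0$, and for each entry append the three states $-z,\ c_\tau,\ 0$. Then $y_n=0$. Since $\E[z\mid\tau]=0$, we have $Y_+Y_-^T=0$ and hence $\hat A=0$.

The three scenarios of an entry are $-z$, $c_\tau+Az$, and $-Ac_\tau=0$. The loss vanishes on the first and the last. Thus, for all $\varepsilon,a>0$,
\begin{equation}\label{inst}
0\le V(x;\varepsilon,a)-\frac13\max_{A\in\Omega_a}\E\,h(c_\tau+Az)\le2\sqrt\varepsilon .
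\end{equation}
Choose a rational $\varepsilon_1>0$ with $2\sqrt{2\varepsilon_1}\le1/(3000H)$.

For $A\in\Omega_a$, define $P_{u,l}=2^{-mQ}\sum_\sigma A_{(u,\sigma)}\sigma_l^T$. Let $P_{v,l}$ be the average of $P_{u,\pi_e(l)}$ over the edges $e=(u,v)$ at $v$. The definition of $z$, Bessel's inequality, and Jensen's inequality give, respectively,
\begin{equation}\label{bessel}
Az=\sum_lP_{v,l}W_l,\qquad \sum_l\|P_{u,l}\|_F^2\le a^2,\qquad \sum_l\|P_{v,l}\|_F^2\le a^2 .
\end{equation}
In particular, $\E[\|Az\|^2\mid v,\tau]\le a^2$. Taking $a=1$ shows that $r\le1/3$.

\emph{Games of large value.} Suppose $\lambda$ satisfies a third of the edges. Take $A\in\Omega$ with columns $A_{(u,\sigma)}=(\sigma_{\lambda(u)}/\sqrt m,0,0)$. Then $Az$ is supported on the first block, where it equals $m^{-1/2}\sum_lf_{v,l}W_l$. Here $f_{v,l}$ is the fraction of edges at $v$ with $\pi_e(l)=\lambda(u)$, so $\E f_{v,\lambda(v)}\ge1/3$. By Jensen's inequality, deleting the terms $l\ne\lambda(v)$ cannot increase the mean of $\ell_\tau$. Hence
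\[
\E\,h(c_\tau+Az)\ge\frac{\E\,(6Hf_{v,\lambda(v)}-H)_+}{72H^2}\ge\frac1{72H},\qquad\text{and so}\qquad V(x)\ge\frac1{216H}.
\]

\emph{Games of small value.} Suppose the value is at most $\epsilon$, and let $A\in\Omega_\alpha$. The first block $w$ of $Az$ has norm at most $M_0$. Therefore $h(c_\tau+(w,0,0))=\ell_\tau(w)$, and
\[
\E\,h(c_\tau+Az)\le\E\ell_\tau(w)+\epsilon_0\E\|Az\|\le\E\ell_\tau(w)+\delta .
\]
Call $v$ \emph{regular} if $\|P_{v,l}\|_F\le\gamma$ for all $l$, where $\gamma>0$ is chosen next.

Fix a regular $v$ and a value of $\tau$. By mollification, $\ell_\tau$ is uniformly within $\delta/4$ of a function with bounded third derivatives. Replace the $W_l$ one at a time by standard Gaussian vectors. The first two moments agree, so Taylor's theorem bounds the total change in the mean of the smooth function by $C_1\sum_l\|P_{v,l}\|_F^3\le C_1\alpha^2\gamma$. The constant $C_1$ depends only on $K$ and $\delta$, not on $Q$. Choose $\gamma$ so that $C_1\alpha^2\gamma\le\delta/2$. The Gaussian vector that replaces $w$ has second moment at most $\alpha^2$, and its law does not depend on $\tau$. Lemma~\ref{l:bases} gives
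\[
\E[\ell_\tau(w)\mid v]\le\frac2{1000H}+\delta .
\]

Label each irregular $v$ by some $l$ with $\|P_{v,l}\|_F>\gamma$. At least a fraction $\gamma/(2\alpha)$ of its edges have $\|P_{u,\pi_e(l)}\|_F\ge\gamma/2$. By \eqref{bessel}, each $u$ has at most $4\alpha^2/\gamma^2$ labels $l'$ with $\|P_{u,l'}\|_F\ge\gamma/2$. Give $u$ one of them at random, if there is one. The expected fraction of satisfied edges is at least $\mathbb P(v\text{ irregular})\,\gamma^3/(8\alpha^3)$. Irregular vertices thus contribute at most $8\alpha^4\epsilon/\gamma^3$ to $\E\ell_\tau(w)$. Choose $\epsilon$, and with it $Q$, so that this is at most $\delta$.

Altogether, $\E\,h(c_\tau+Az)\le5/(1000H)$. With \eqref{inst}, $L=2$, and $r\le1/3$, we conclude that
\[
V(x;2\varepsilon_1,\alpha)+\delta Lr\le\frac{5+1+2}{3000H}<\frac1{300H}<\frac1{216H}.
\]
Comparing $\tilde U$ with $1/(300H)$ therefore distinguishes the two kinds of games.

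For the last claim, take $K=2$ and $\delta$ so small that $\alpha\ge1$. Then $\tilde U=V(x)$ satisfies the required inequalities.
\end{proof}

Theorem~\ref{t:worst} with $\eta=1$ and Theorem~\ref{t:hard} determine the smallest enlargement attainable in polynomial time up to a factor $O(\sqrt{\log(K/\delta)})$, unless P${}={}$NP. We do not know whether this factor can be removed, or whether the rate in Theorem~\ref{t:stat} is the best possible.

\end{document}
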